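# Source Power Separation in the Energy Harvesting Cooperative Diamond Channel: Sharp Conditions and an Asymptotically Minimax Source Policy

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study offline throughput maximization over $N$ slots in a decode-and-forward diamond channel whose source and two relays harvest energy and have unlimited storage. The main theorem of Gurakan and Ulukus for this model asserts that the single-user source powers are optimal whatever the relays harvest. First, we give a two-slot counterexample and prove a structure theorem that replaces the assertion. Second, for any fixed unequal relay noise variances, we determine exactly which arrivals at one node make the assertion true for all arrivals at the other two. Finally, we construct an explicit total source power sequence that depends only on the source arrivals and loses at most $\frac12e^{1-e}N\log_2e\approx0.129N$ bits. In the worst case over arrivals and noise variances, no relay-independent power sequence improves this bound by more than $\log_2e$ bits in total, while the single-user sequence asymptotically loses about $0.265N$ bits.

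## I. INTRODUCTION

We study the energy harvesting diamond channel of Gurakan and Ulukus [1], which is based on the parallel relay network of [3]. A source reaches two relays over a Gaussian broadcast channel. The stronger relay decodes both messages, so the relays reach the destination over a multiple access channel with common data. We ask when the source can choose its total power without knowing the relay energy arrivals, and how much throughput such a choice must sacrifice otherwise.

The offline single-user problem is solved in [4] for an unlimited battery and in [5] for a finite one. In [6], the single-user powers are shown to remain optimal for broadcasting. In [7], [8], the source problem is separated from that of a single relay, and in [9] this is extended to relay chains. Half-duplex parallel relays are treated in [10]. The closest work is [1], whose Theorem 1 asserts the same separation for the diamond channel. A journal version appeared as [2]; our statements about [1] refer only to the conference text. Additive guarantees for a different kind of ignorance, that of future harvests, are given in [11].

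In this paper, we first show that Theorem 1 of [1] is false as stated, and we identify the slots at which the optimal source power may have to fall. Next, we prove that separation always holds if the relay noise variances are equal. If they are unequal, the arrivals at one node guarantee separation exactly when they are non-decreasing (source), non-increasing (stronger relay), or zero before the last slot (weaker relay). Finally, we determine the smallest worst-case loss of a relay-independent source power policy, up to an absolute constant. As in [1], only the total power is relay-independent; its split between the messages may depend on the relays.

Our policy follows a maximal average of past arrivals, an idea used for speed scaling in [13]. Spending just enough to track the optimum of every possible horizon is an idea that appears in [12]. The analysis uses the marginal utilities of [14], the rising sun identity of Riesz [15], and Pólya's weights for Carleman's inequality [16].

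## II. SYSTEM MODEL

The model is that of [1], with two normalizations. A link with signal-to-noise ratio $x$ carries $\ln(1+x)$ units per slot, so one unit is $\frac12\log_2e$ bits. Relay energies are scaled so that the destination noise variance is one.

The top and bottom relays have noise variances $0<\sigma_1^2\le\sigma_2^2$, and we put $c=\sigma_2^2-\sigma_1^2$. In slot $i=1,\dots,N$, the source, top relay and bottom relay harvest $E_{si},E_{ti},E_{bi}\ge0$.

The source uses power $P_i$ to send private data to the top relay at rate $t_i$, and common data to both relays at rate $b_i$. This requires
$$g(t_i,b_i)\le P_i,\qquad g(t,b)=\sigma_1^2e^{t+b}+ce^b-\sigma_2^2. \tag{1}$$
The relays forward these data at rates $\bar t_i$ and $\bar b_i$. We write $s_i=t_i+b_i$ and $\bar s_i=\bar t_i+\bar b_i$. The top relay spends $p_i$ on private data and $q_i$ on common data, and the bottom relay spends $w_i$. With $y(q,w)=(\sqrt q+\sqrt w)^2$ and $y_i=y(q_i,w_i)$, the second hop requires
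$$e^{\bar t_i}\le1+p_i,\qquad e^{\bar s_i}\le1+p_i+y_i. \tag{2}$$
All variables are non-negative. Energy and data causality require, for every $k$,
$$\sum_{i\le k}P_i\le\sum_{i\le k}E_{si},\quad\sum_{i\le k}(p_i+q_i)\le\sum_{i\le k}E_{ti},\quad\sum_{i\le k}w_i\le\sum_{i\le k}E_{bi}, \tag{3}$$
$$\sum_{i\le k}\bar t_i\le\sum_{i\le k}t_i,\qquad\sum_{i\le k}\bar b_i\le\sum_{i\le k}b_i. \tag{4}$$
A battery or data buffer is *empty at $k$* if its constraint is tight at $k$.

For a feasible source power sequence $\mathbf P$, let $T(\mathbf P)$ be the maximum of $\sum_i\bar s_i$ subject to (1)–(4). Let $T^*=\max_{\mathbf P}T(\mathbf P)$. These maxima exist by compactness. All our results concern this decode-and-forward throughput.

The function $y$ is concave and homogeneous of degree one, hence superadditive. In particular, $p+y(q,w)\le y(p+q,w)$. If the relays spend at most $nX$ and $nW$ in a set $I$ of $n$ slots, Jensen's inequality therefore gives
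$$\sum_{i\in I}\bar s_i\le n\ln\bigl(1+y(X,W)\bigr). \tag{5}$$
We also use summation by parts, with $a_{N+1}=0$:
$$\sum_{i=1}^Na_ix_i=\sum_{k=1}^N(a_k-a_{k+1})\sum_{i\le k}x_i. \tag{6}$$

The *single-user sequence* $\mathbf P^\circ$ is the unique feasible sequence that spends all source energy, is non-decreasing, and increases only when the battery is empty [4]. By (6) with $a_i=h'(P_i^\circ)$, it maximizes $\sum_ih(P_i)$ for every increasing concave $h$ that is differentiable at its values. We say that *separation holds* if $T(\mathbf P^\circ)=T^*$.

Cutting after every slot at which $\mathbf P^\circ$ empties the battery divides the slots into *epochs*. On each epoch $\mathbf P^\circ$ is constant, and we call this constant the *level* of the epoch.

## III. NECESSARY CONDITIONS AND OPTIMAL SOURCE PROFILE

We begin by showing that separation can fail.

**Example 1** Let $N=2$, $\sigma_1^2=1/300$, $\sigma_2^2=1$, and
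$$\mathbf E_s=(4,0),\qquad\mathbf E_t=(0,300),\qquad\mathbf E_b=(3,0).$$
With source powers $(3,1)$, the bottom relay delivers $\ln4$ in slot 1 and the top relay delivers $\ln301$ in slot 2. Thus $T^*\ge\ln1204$.

The single-user sequence is $(2,2)$. Under it, $\bar t_1=0$ and $\bar b_1\le b_1\le\ln3$. Also $\bar s_2\le\ln(1+y(300,3))=\ln364$ by (5). Hence $T(\mathbf P^\circ)\le\ln1092<T^*$.

This contradicts Theorem 1 of [1]. The proof of Lemma 7 there delays relay data by one slot without checking the sum-rate constraint in (2). The next lemma describes what survives when the source power is allowed to fall.

**Lemma 1** *Let $\mathbf P$ be feasible, spend all source energy, and satisfy $P_k<P_{k+1}$ only if the battery is empty at $k$. Then $d_k=\sum_{i\le k}(P_i-P_i^\circ)\ge0$ for all $k$, with equality at the end of every epoch. If $\mathbf P$ is non-decreasing on an epoch, it equals $\mathbf P^\circ$ there.*

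*Proof:* We have $d_0=d_N=0$. Suppose $\min_kd_k<0$, and let $k$ be the last minimizer. Then $P_k\le P_k^\circ\le P_{k+1}^\circ<P_{k+1}$. So $\mathbf P$ empties the battery at $k$, which gives $d_k\ge0$, a contradiction. At the end of an epoch, feasibility gives $d_k\le0$. If $\mathbf P$ is non-decreasing on an epoch, then $d$ is convex and non-negative there and zero at both ends, so it vanishes. ∎

Call a slot $k<N$ *critical* if
$$\sigma_1^2<\sigma_2^2,\qquad E_{tk}<E_{t,k+1},\qquad\text{and}\qquad\sum_{i\le k}E_{bi}>0.$$
The following two theorems are proved in the Appendices.

**Theorem 1** *For all arrivals and noise variances, there is an optimal policy whose source powers $\mathbf P^*$ spend all source energy and satisfy, for every $k<N$:*

*(a) If $P_k^*<P_{k+1}^*$, the source battery is empty at $k$.*

*(b) If $P_k^*>P_{k+1}^*$, then $k$ is critical, and the top battery and the bottom data buffer are empty at $k$.*

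*Consequently, $\mathbf P^*$ and $\mathbf P^\circ$ spend the same energy in every epoch. They coincide on every epoch that has no critical slot before its last slot.*

The energy spent per epoch can thus always be chosen independently of the relays. The conditions that Theorem 1 gives for full separation are sharp in the following sense.

**Theorem 2** *Fix $N\ge2$ and the noise variances. If $\sigma_1^2=\sigma_2^2$, separation always holds. If $\sigma_1^2<\sigma_2^2$, then:*

*(a) For given $\mathbf E_s$, separation holds for all $(\mathbf E_t,\mathbf E_b)$ if and only if $E_{s1}\le\dots\le E_{sN}$. Otherwise, no source power sequence is optimal for all $(\mathbf E_t,\mathbf E_b)$.*

*(b) For given $\mathbf E_t$, separation holds for all $(\mathbf E_s,\mathbf E_b)$ if and only if $E_{t1}\ge\dots\ge E_{tN}$.*

*(c) For given $\mathbf E_b$, separation holds for all $(\mathbf E_s,\mathbf E_t)$ if and only if $E_{b1}=\dots=E_{b,N-1}=0$.*

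A relay-independent source must therefore accept some loss in general. We now define a sequence that makes the worst-case loss nearly as small as possible. Let slot $i$ belong to the epoch whose first slot is $j_0+1$. For real $x\in(i-1,i]$, put
$$m(x)=\max_{j_0\le j<i}\frac{E_{s,j+1}+\dots+E_{si}}{x-j},\qquad Q_i=\frac1e\int_{i-1}^i\min\{m(x),\,e^{e-1}P_i^\circ\}\,dx. \tag{7}$$
For example, if the source has a single initial arrival $E$, then $Q_i$ is the average over slot $i$ of $E/(e\max\{x,e^{1-e}N\})$. This profile is flat at first and then decays like $1/x$.

**Theorem 3** *For every $N$:*

*(a) The sequence $\mathbf Q$ is feasible and depends only on $\mathbf E_s$. For all arrivals and noise variances,*
$$T^*-T(\mathbf Q)\le e^{1-e}N.$$

*(b) There are source arrivals and noise variances for which every feasible $\mathbf P$ satisfies, for some relay arrivals,*
$$T^*-T(\mathbf P)\ge e^{1-e}N-2.$$

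*(c) The supremum of $T^*-T(\mathbf P^\circ)$ over all arrivals and noise variances equals $\max_{1\le k\le N}k\ln(N/k)$.*

As $N\to\infty$, the minimax loss per slot thus tends to $e^{1-e}=0.179\ldots$ units, while the worst-case loss of $\mathbf P^\circ$ tends to $1/e=0.367\ldots$ units per slot. We prove the upper and lower bounds separately.

### A. Upper Bounds on the Loss

The first lemma is a form of the rising sun identity [15]. We write $|\cdot|$ for Lebesgue measure and $\ln^+x=\max\{\ln x,0\}$.

**Lemma 2** *Number the slots of an epoch $1,\dots,n$, let its level be $u>0$, and let $A_k$ be the energy harvested in its first $k$ slots. Then $m\ge u$ on $(0,n]$, and*
$$|\{x\in(0,k]:m(x)>v\}|\le A_k/v\qquad(v>0,\ k=1,\dots,n), \tag{8}$$
$$\int_0^n\ln^+\frac{m(x)}v\,dx=\frac{nu}v\qquad(v\ge u). \tag{9}$$

*Proof:* We have $A_k\ge ku$ and $A_n=nu$. Hence $m(x)\ge A_{\lceil x\rceil}/x\ge u$.

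Consider a reservoir that receives $A_i-A_{i-1}$ at time $i-1$ and drains at rate $v$ whenever it is non-empty. By induction over slots, its content at time $x$, before any arrival at $x$, is
$$\max\Bigl\{0,\ \max_{0\le j<\lceil x\rceil}\bigl[A_{\lceil x\rceil}-A_j-v(x-j)\bigr]\Bigr\}.$$
This is positive exactly when $m(x)>v$. At most $A_k$ is drained by time $k$, which proves (8).

If $v\ge u$, then $A_n-A_j\le v(n-j)$ for all $j$. The reservoir is then empty at time $n$, so $|\{m>v\}|=nu/v$. The left side of (9) equals $\int_v^\infty|\{m>z\}|\,dz/z=nu/v$. ∎

Put $K=e^{e-1}$. In the notation of Lemma 2, (8) gives
$$\sum_{i\le k}Q_i=\frac1e\int_0^{Ku}|\{x\in(0,k]:m(x)>v\}|\,dv\le\frac{ku+A_k\ln K}e\le A_k.$$
On an epoch of level zero, $Q_i=0$. Thus $\mathbf Q$ is feasible.

**Lemma 3** *Let slots $j+1,\dots,l$ lie in one epoch. Let $P_{j+1},\dots,P_l>0$ be feasible for the arrivals in these slots alone. Then*
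$$\sum_{i=j+1}^l\ln P_i\le\int_j^l\ln\frac{m(x)}e\,dx.$$

*Proof:* Since $E_{s,j+1}>0$, the single-user sequence for these arrivals is positive. It maximizes the left side, so we may assume that $\mathbf P$ is this sequence. Take one of its epochs, with length $n'$ and level $u'$. There $m$ dominates the maximal function built from the arrivals of that shorter epoch alone. By Lemma 2 with $v=u'$, the integral of $\ln(m/u')$ over this epoch is at least $n'$. Equivalently, the integral of $\ln(m/e)$ is at least $n'\ln u'$. Summing over the shorter epochs proves the claim. ∎

The rest of the argument works for $M$ receivers with noise variances $\sigma_1^2\le\dots\le\sigma_M^2$. Their broadcast region $\mathcal C(P)$ is the compact convex set of $\mathbf r\ge0$ such that
$$r_\nu\le\ln\frac{\sigma_\nu^2+z_\nu}{\sigma_\nu^2+z_{\nu-1}}\quad(\nu=1,\dots,M)\quad\text{for some }0=z_0\le\dots\le z_M=P.$$
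For $M=2$ this is (1). For weights $a_{\nu i}\ge0$, the marginal utility formula of [14] states that
$$h_i(P):=\max_{\mathbf r\in\mathcal C(P)}\sum_\nu a_{\nu i}r_\nu=\int_0^P\max_\nu\frac{a_{\nu i}}{\sigma_\nu^2+z}\,dz. \tag{10}$$
The maximum is attained by giving each power layer $dz$ to a receiver that maximizes the integrand.

**Lemma 4** *Suppose $1\ge a_{\nu1}\ge\dots\ge a_{\nu N}\ge0$ for each $\nu$. Then every feasible $\mathbf P$ satisfies*
$$\sum_i[h_i(P_i)-h_i(Q_i)]\le e^{1-e}N,\qquad\sum_i[h_i(P_i)-h_i(P_i^\circ)]\le\max_kk\ln\frac Nk.$$

*Proof:* By continuity, we may assume that all weights are positive. By (10), $h_i'(z)$ is then positive, continuous and strictly decreasing in $z$, and non-increasing in $i$. Moreover,
$$zh_i'(z)\text{ is non-decreasing in }z\text{ and at most }1. \tag{11}$$

We may also assume that $\mathbf P$ maximizes $\sum_ih_i(P_i)$. It then spends all source energy. If $P_k<P_{k+1}$, then $h_k'(P_k)>h_{k+1}'(P_{k+1})$, so the battery must be empty at $k$. By Lemma 1, $\mathbf P$ empties the battery at the end of every epoch. Epochs of level zero contribute nothing, and we ignore them.

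Fix an epoch of length $n$ and level $u>0$. Cut it into blocks after every slot at which $\mathbf P$ empties the battery. On each block, $\mathbf P$ is non-increasing and feasible for the arrivals of that block alone. Its positive entries form an initial segment $j+1,\dots,l$ of the block.

On this segment, $\phi_i=P_ih_i'(P_i)$ is positive and non-increasing. By (11), $h_i(z)$ is convex in $\ln z$, so
$$h_i(z)\ge h_i(P_i)+\phi_i\ln(z/P_i)\qquad(z>0).$$
Put $z=m(x)/e$, integrate over slot $i$, and sum over the segment. By Lemma 3, all partial sums of $\int_{i-1}^i\ln(m(x)/(eP_i))\,dx$ are non-negative. By (6), so is their sum with weights $\phi_i$. Slots with $P_i=0$ have $h_i(P_i)=0$. Summing over the epoch therefore gives
$$\sum_ih_i(P_i)\le\sum_i\int_{i-1}^ih_i\bigl(m(x)/e\bigr)\,dx. \tag{12}$$
By (11),
$$h_i(m/e)\le h_i\bigl(\min\{m,Ku\}/e\bigr)+\ln^+\frac m{Ku}.$$
The first term integrates over slot $i$ to at most $h_i(Q_i)$, by Jensen's inequality. The second integrates over the epoch to $n/K=e^{1-e}n$, by (9). Summing (12) over the epochs proves the first bound.

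For the second bound, $\mathbf P$ and $\mathbf P^\circ$ spend the same energy in each epoch, so $\sum_iP_i/P_i^\circ\le N$. Let $I=\{i:P_i>P_i^\circ\}$ have $k$ elements; the case $k=0$ is trivial. By (11) and concavity of the logarithm, the difference is at most $\sum_{i\in I}\ln(P_i/P_i^\circ)\le k\ln(N/k)$. ∎

Now take an optimal policy, with source powers $P_i$ and rate vectors $\mathbf r_i\in\mathcal C(P_i)$. For alternative rates $\mathbf r_i'\in\mathcal C(Q_i)$, define the deficit of message $\nu$ as
$$D_\nu=\max_{0\le k\le N}\sum_{i\le k}(r_{\nu i}-r_{\nu i}').$$
By (6), $\sum_\nu D_\nu$ is the maximum of $\sum_{\nu,i}a_{\nu i}(r_{\nu i}-r_{\nu i}')$ over the weights allowed in Lemma 4. This expression is affine in each of $\mathbf a$ and $\mathbf r'$, and both range over compact convex sets. The minimax theorem and Lemma 4 give
$$\min_{\mathbf r'}\sum_\nu D_\nu=\max_{\mathbf a}\sum_i\Bigl[\sum_\nu a_{\nu i}r_{\nu i}-h_i(Q_i)\Bigr]\le e^{1-e}N.$$
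Let the source use a minimizing $\mathbf r'$. Remove the first $D_\nu$ units from the forwarding schedule of message $\nu$, or the whole schedule if it carries less. This restores data causality, increases no forwarding rate, and costs at most $\sum_\nu D_\nu$. This proves Theorem 3(a). The same argument with $\mathbf P^\circ$ proves the upper bound in Theorem 3(c).

The only property of the second hop used here is that forwarding rates can be lowered. Both upper bounds therefore hold for any number of relays and any second hop with this property, when data causality is imposed for each message.

### B. Lower Bounds on the Loss

Let $E>1$, $\mathbf E_s=(E,0,\dots,0)$, $\sigma_2^2=1$ and $\sigma_1^2=1/(NE^2)$. We use $N$ relay profiles, indexed by $k=1,\dots,N$. In profile $k$, the bottom relay harvests $E$ in slot 1, and the top relay harvests $E^2$ in every slot after $k$. There are no other relay arrivals.

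The source can send common data with power $(E-1)/k$ in each of the first $k$ slots, and private data with power $1/N$ in each later slot. The relays can forward all of it immediately. Hence
$$T^*\ge k\ln(E/k)+(N-k)\ln(1+E^2).$$
Under any policy, only common data is delivered in the first $k$ slots. By (1), (4) and (5),
$$T(\mathbf P)\le\sum_{i\le k}\ln(1+P_i)+(N-k)\ln\bigl(1+y(E^2,E)\bigr).$$
Put $x_i=(1+P_i)/(E+N)$, so that $\sum_ix_i\le1$. As $E\to\infty$, uniformly in $k$ and $\mathbf P$,
$$T^*-T(\mathbf P)\ge-k\ln k-\sum_{i\le k}\ln x_i-o(1). \tag{13}$$
For $\mathbf P^\circ$ we have $x_i=1/N$, which completes the proof of Theorem 3(c). Theorem 3(b) follows from the next lemma, once $E$ is so large that the error term in (13) is at most $e^{1-e}$.

**Lemma 5** *If $x_i>0$ and $\sum_{i=1}^Nx_i\le1$, then*
$$R:=\max_{1\le k\le N}\Bigl[-k\ln k-\sum_{i\le k}\ln x_i\Bigr]\ge e^{1-e}(N+1)-2.$$

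*Proof:* Taking $k=1$ shows that $R\ge0$. Let $\ell=\lfloor R\rfloor+1$. If $\ell>N$, the claim is immediate. Otherwise, put
$$v_i=\frac1{e\ell}\quad(i\le\ell),\qquad v_i=\frac{(i-1)^{i-1}}{i^i}\quad(i>\ell).$$
For $i>\ell$ we have $1/(ei)\le v_i\le1/(e(i-1))$, so $\mathbf v$ is non-increasing. For $k\ge\ell$,
$$\sum_{i\le k}\ln v_i=-k\ln k-\ell\le\sum_{i\le k}\ln x_i.$$
Since $v_k=v_{k+1}$ for $k<\ell$, (6) gives $\sum_i(x_i-v_i)\ge\sum_iv_i\ln(x_i/v_i)\ge0$. Therefore
$$1\ge\sum_iv_i\ge\frac1e\Bigl(1+\ln\frac{N+1}{\ell+1}\Bigr).$$
It follows that $R+2\ge\ell+1\ge e^{1-e}(N+1)$. ∎

## IV. CONCLUSION

We showed that the single-user source powers can be strictly suboptimal in the decode-and-forward energy harvesting diamond channel, although their energy per epoch is always compatible with optimality. We then found exactly which arrivals at one node guarantee separation for all arrivals at the other two. Finally, we showed that the minimax loss of a relay-independent total source power lies between $e^{1-e}N-2$ and $e^{1-e}N$ units, and gave an explicit sequence that meets the upper bound.

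## V. APPENDIX: PROOF OF THEOREM 1

Among all optimal policies, choose one that maximizes
$$J=\sum_i(s_i-p_i-q_i-w_i),$$
and set $P_i=g(t_i,b_i)$. All source energy is spent, since any remainder could be used to raise $t_N$.

Every modification below preserves feasibility, the throughput and $\sum_is_i$. Such a modification cannot reduce the total relay energy, by the choice of $J$. Nor can it preserve the total relay energy and save source energy, since the saving could again raise $t_N$. Throughout, $\delta>0$ is sufficiently small.

We may assume that $1+p_i=e^{\bar t_i}$, because any excess in $p_i$ can be moved to $q_i$ without changing $J$ or reducing $p_i+y_i$. The second constraint in (2) is then tight as well. Otherwise $y_i>0$, and $(q_i,w_i)$ could be scaled down.

The partial derivatives of $g$ satisfy
$$g_t=\sigma_1^2e^{t+b},\qquad g_b=g+\sigma_2^2=g_t+ce^b,\qquad g_t\le g_b\le\frac{\sigma_2^2}{\sigma_1^2}g_t. \tag{14}$$
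The last inequality is an equality when $t=0$. Also, $g_t\le g+\sigma_1^2$, with equality when $b=0$.

The first lemma corresponds to Lemma 6 of [1]. We prove it directly for the chosen policy.

**Lemma 6** *If $P_k<P_{k+1}$, the source battery is empty at $k$.*

*Proof:* Suppose it is not. If $b_{k+1}>0$, move $\delta$ from $b_{k+1}$ to $b_k$. Otherwise $t_{k+1}>0$, and we move $\delta$ from $t_{k+1}$ to $t_k$. Both changes are feasible. By the derivative relations above, the source saves at least $(P_{k+1}-P_k)\delta+o(\delta)$, a contradiction. ∎

**Lemma 7** *The sequence $\bar s_i$ is non-decreasing.*

*Proof:* Suppose $\bar s_k>\bar s_{k+1}$. Then
$$\Delta':=e^{\bar s_{k+1}}(e^\delta-1)<\Delta:=e^{\bar s_k}(1-e^{-\delta}).$$
If $\bar b_k>0$, move $\delta$ from $\bar b_k$ to $\bar b_{k+1}$. Subtract $(\Delta/y_k)(q_k,w_k)$ from the common powers of slot $k$, and add $(\Delta'/y_k)(q_k,w_k)$ to those of slot $k+1$. Homogeneity and superadditivity of $y$ show that (2) still holds.

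If $\bar b_k=0$, move $\delta$ from $\bar t_k$ to $\bar t_{k+1}$, lower $p_k$ by $\Delta$, and raise $p_{k+1}$ by $\Delta'$. Again (2) holds.

In both cases data and energy are only delayed, and relay energy is saved, a contradiction. ∎

For the rest of this section, assume that $P_k>P_{k+1}$.

**Lemma 8** *The bottom buffer is empty at $k$, and $s_k\le s_{k+1}$.*

*Proof:* The changes below raise the source power only in slot $k+1$, the last slot they affect. They therefore respect energy causality whenever they save energy in total.

Suppose the bottom buffer is not empty at $k$. Let $j\le k$ be the last slot with $b_j>0$. The buffer is non-empty at $j,\dots,k$, so we may move $\delta$ from $b_j$ to $b_{k+1}$. If $j<k$, then $b_k=0$ and $t_k>0$, and we also move $\delta$ from $t_k$ to $t_j$. The derivative of the total source energy in $\delta$ is $P_{k+1}-P_k$ if $j=k$. If $j<k$, it is
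$$-ce^{b_j}-(P_k+\sigma_1^2)+(P_{k+1}+\sigma_2^2)\le P_{k+1}-P_k.$$
Both values are negative, a contradiction.

Now suppose $s_k>s_{k+1}$. If the top buffer were also empty at $k$, then (4) and Lemma 7 would give $s_k\le\bar s_k\le\bar s_{k+1}\le s_{k+1}$. So it is non-empty. Let $j\le k$ be the last slot with $t_j>0$, and move $\delta$ from $t_j$ to $t_{k+1}$. If $j<k$, then $t_k=0$ and $b_k>0$, and we also move $\delta\sigma_1^2/\sigma_2^2$ from $b_k$ to $b_j$. By (14), $P_j$ does not increase. In both cases the source saves at least $\sigma_1^2(e^{s_k}-e^{s_{k+1}})\delta+o(\delta)$, a contradiction. ∎

Since $P_k>P_{k+1}$ and $s_k\le s_{k+1}$, the formula for $g$ gives $c>0$ and $b_k>b_{k+1}$. With Lemmas 7 and 8, we obtain
$$\bar b_k\ge b_k>b_{k+1}\ge\bar b_{k+1},\qquad t_k<t_{k+1},\qquad\bar t_k<\bar t_{k+1}. \tag{15}$$

For $0\le\xi=O(\delta)$, define a *swap* as follows. On both hops, move $\delta$ of private rate from slot $k+1$ to slot $k$, and move $\delta+\xi$ of common rate from slot $k$ to slot $k+1$. By (15), all rates remain non-negative. The buffers are unchanged, $P_k$ decreases, and the source saves
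$$c(e^{b_k}-e^{b_{k+1}})\delta+(P_k-P_{k+1})\xi+o(\delta)>0.$$
Hence the relays cannot support a swap feasibly with unchanged total energy.

**Lemma 9** *The top battery is empty at $k$, $w_k>0$, and $p_k+q_k<p_{k+1}+q_{k+1}$.*

*Proof:* Let $\eta=e^{\bar t_k}(e^\delta-1)$. By (15), $y_k>0$ and $p_{k+1}>0$. Move $\eta$ from $p_{k+1}$ to $p_k$, and move the common powers $(\eta/y_k)(q_k,w_k)$ from slot $k$ to slot $k+1$.

The quantity $p_i+y_i$ decreases in neither slot. The private rate constraints for the swapped rates hold because $\bar t_k+\delta\le\bar t_{k+1}$. These powers therefore support the swap with $\xi=0$. The only energy spent earlier than before is the amount $\eta(1-q_k/y_k)$ at the top relay. The change is thus feasible if the top battery is non-empty at $k$, or if $w_k=0$. This proves the first two claims.

Suppose now that $p_k+q_k\ge p_{k+1}+q_{k+1}$. By (15), $p_k<p_{k+1}$, so $q_k>q_{k+1}$. Since
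$$e^{\bar s_i}=1+(p_i+q_i)+w_i+2\sqrt{q_iw_i},$$
Lemma 7 forces $w_{k+1}\ge w_k>0$.

Keep $p_i+q_i$ and $w_i$ fixed in both slots, and reset $p_k=e^{\bar t_k+\delta}-1$ and $p_{k+1}=e^{\bar t_{k+1}-\delta}-1$. The largest supported sum rate falls by some $\xi$ in slot $k$ and rises by some $\xi'$ in slot $k+1$. As $\delta\to0$,
$$\frac\xi\delta\to e^{-\bar b_k}\sqrt{\frac{w_k}{q_k}},\qquad\frac{\xi'}\delta\to e^{-\bar b_{k+1}}\sqrt{\frac{w_{k+1}}{q_{k+1}}},$$
where the second limit is infinite if $q_{k+1}=0$. The first limit is finite and strictly smaller than the second. Thus $\xi'>\xi$, and the relays support the swap with parameter $\xi$ at unchanged total powers. This is a contradiction. ∎

Because the top battery is empty at $k$,
$$E_{tk}\le p_k+q_k<p_{k+1}+q_{k+1}\le E_{t,k+1}.$$
Together with $c>0$ and $w_k>0$, this shows that $k$ is critical. Parts (a) and (b) are proved, and the remaining statements follow from Lemma 1. ∎

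## VI. APPENDIX: PROOF OF THEOREM 2

If $\mathbf E_s$ is non-decreasing, every epoch is a single slot. Under each of the other stated conditions, there is no critical slot. All sufficiency claims therefore follow from Theorem 1.

For necessity, fix $c>0$. We construct instances with a unique optimal source sequence, using the following certificate.

**Lemma 10** *Consider a feasible policy with equality in (1) and (2). Suppose there are a number $\theta>0$ and positive non-increasing sequences $\alpha_i,\beta_i,\lambda_i,\mu_i$, extended by zero at $N+1$, with these properties:*

*(C1) The four sequences drop after slot $k$ only if, respectively, the top buffer, bottom buffer, top battery and bottom battery are empty at $k$.*

*(C2) The source rates maximize $\sum_i(\alpha_it_i+\beta_ib_i)$ subject to (1) and source energy causality.*

*(C3) With $1/\kappa_i=1/\lambda_i+1/\mu_i$,*
$$\lambda_iq_i+\mu_iw_i=\kappa_iy_i,\qquad\kappa_ie^{\bar s_i}=\theta-\beta_i,\qquad(\lambda_i-\kappa_i)e^{\bar t_i}\ge\beta_i-\alpha_i,$$
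*and the last relation is an equality if $\bar t_i>0$.*

*One of $\lambda_i,\mu_i$ may be infinite in slots before the first harvest of the corresponding relay, with the convention $\infty\cdot0=0$. Then the source powers of this policy are the unique maximizer of $T$.*

*Proof:* By (3), (4) and (6), every feasible policy satisfies
$$\theta\sum_i\bar s_i\le\sum_i(\alpha_it_i+\beta_ib_i)+\sum_i(\lambda_iE_{ti}+\mu_iE_{bi})+\sum_iL_i,$$
where
$$L_i=(\beta_i-\alpha_i)\bar t_i+(\theta-\beta_i)\bar s_i-\lambda_i(p_i+q_i)-\mu_iw_i.$$
Infinite multipliers multiply only quantities that are forced to be zero. The Cauchy–Schwarz inequality gives $\lambda_iq_i+\mu_iw_i\ge\kappa_iy_i$. Hence, by (2),
$$L_i\le\bigl[(\beta_i-\alpha_i)\bar t_i-(\lambda_i-\kappa_i)(e^{\bar t_i}-1)\bigr]+\bigl[(\theta-\beta_i)\bar s_i-\kappa_i(e^{\bar s_i}-1)\bigr].$$
By (C1) and (C3), the given policy attains equality in these bounds and maximizes both concave brackets. With (C2), it is optimal, and the source rates of every optimal policy solve the problem in (C2).

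That problem has a unique solution. Indeed, $g$ is strictly convex, so the midpoint of two distinct solutions would leave energy with which to raise $t_N$.

Finally, suppose $T(\mathbf P')=T^*$. In a policy attaining this value, raise the private source rates until (1) is tight. The policy stays optimal, so its source rates are the given ones. Hence $\mathbf P'$ is the given power sequence. ∎

### A. Prescribed Source Arrivals

Suppose $\mathbf E_s$ is not non-decreasing. Then $\mathbf P^\circ$ leaves a non-empty battery at some $k<N$, and $P_k^\circ=P_{k+1}^\circ=u>0$. Fix $z\in(0,u)$. For $0\le\varepsilon<c$, set
$$\alpha_i=\sigma_1^2+z,\qquad\beta_i=\begin{cases}\sigma_2^2+z,&i\le k,\\ \sigma_2^2+z-\varepsilon,&i>k.\end{cases}$$
Let the source rates solve (C2), with powers $\mathbf P^\varepsilon$. By (10), the power below a cut-off $z_i$ carries private data, and the rest carries common data. Here $z_i=z$ for $i\le k$, and $z_i=(cz+\varepsilon\sigma_1^2)/(c-\varepsilon)$ for $i>k$.

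The sequence $\mathbf P^\varepsilon$ uniquely maximizes the strictly concave function $\sum_ih_i(P_i)$. Thus $\mathbf P^0=\mathbf P^\circ$, and $\mathbf P^\varepsilon\to\mathbf P^\circ$ as $\varepsilon\to0$. For small $\varepsilon>0$ we have $h_k'(u)>h_{k+1}'(u)$. Moving energy from slot $k+1$ to slot $k$ then improves on $\mathbf P^\circ$, so $\mathbf P^\varepsilon\ne\mathbf P^\circ$.

On each of the ranges $i\le k$ and $i>k$, the functions $h_i$ coincide. Averaging a decreasing adjacent pair of powers is feasible and improves the objective. So $P_i^\varepsilon$, and hence $b_i$, is non-decreasing on each range. For small $\varepsilon$, the rate $t_i$ is a positive constant on $i>k$.

Let the relays use $\bar b_i=b_i$ for all $i$, and
$$\bar t_i=0\quad(i\le k),\qquad\bar t_i=\tau:=\frac1{N-k}\sum_{j=1}^Nt_j\quad(i>k).$$
The bottom buffer is always empty. After slot $k$, the top buffer decreases linearly and reaches zero at $N$.

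For $\theta>\sigma_2^2+z$, put $\kappa_i=(\theta-\beta_i)e^{-\bar s_i}$ and $d=(c-\varepsilon)e^{-\tau}$. Define
$$(\lambda_i,\mu_i)=(\infty,\kappa_i)\quad(i\le k),\qquad(\lambda_i,\mu_i)=(\kappa_i+d,\ \kappa_i+\kappa_i^2/d)\quad(i>k).$$
Determine $p_i$ and $y_i$ by equality in (2), and set $q_i=y_i(\kappa_i/\lambda_i)^2$ and $w_i=y_i(\kappa_i/\mu_i)^2$. Let each relay harvest exactly what it spends in each slot.

Conditions (C1)–(C3) hold, and the multipliers are non-increasing on each range. It remains to ensure that $\mu_{k+1}\le\mu_k$. At $\varepsilon=0$ we have $b_k=b_{k+1}$, so
$$\mu_{k+1}/\mu_k=e^{-\tau}(1+\kappa_k/c).$$
This is less than one if $\theta$ is close enough to $\sigma_2^2+z$. Fix such a $\theta$, and then take $\varepsilon>0$ small. By Lemma 10, separation fails.

On the other hand, if $E_{t1}$ is sufficiently large, then $T(\mathbf P)=\sum_i\ln(1+P_i/\sigma_1^2)$ for every feasible $\mathbf P$. Its unique maximizer is $\mathbf P^\circ$. No sequence is optimal for both relay profiles, which completes part (a).

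### B. Prescribed Relay Arrivals

Initial slots in which no node harvests can be deleted without affecting separation. Later slots are handled by the next lemma.

**Lemma 11** *Suppose separation fails in an $n$-slot instance. Append $N-n$ slots in each of which the source harvests $B^2$ and one fixed relay harvests $B$, while the other relay has any prescribed arrivals. Then separation fails for all large $B$.*

*Proof:* For large $B$, the new single-user sequence extends the old one. Each new slot can deliver $\ln(1+B)$ using only new energy. By (5), the new slots deliver at most $(N-n)\ln(1+y(B+C,C))$ in total under any policy, where $C$ does not depend on $B$. This bound is $(N-n)\ln(1+B)+o(1)$. The first $n$ slots of any policy are feasible for the old instance. Hence the new value of $T^*-T(\mathbf P^\circ)$ is at least the old value minus $o(1)$. ∎

Both remaining parts use one two-slot construction. Take $p_1=0$, $q_1\ge0$ and $w_1,p_2,q_2,w_2>0$, and define the relay rates by equality in (2). Let the source use
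$$b_i=\bar b_i,\qquad s_1=s_2=s:=(\bar s_1+\bar s_2)/2,$$
and let it harvest exactly $P_i=g(t_i,b_i)$ in each slot. Define
$$\alpha_1=\alpha_2=\alpha=\frac{\sigma_1^2e^s}c,\qquad\beta_i=\alpha+e^{b_i},\qquad\zeta=e^{b_2}+e^{2b_2}\sqrt{q_2/w_2},\qquad\theta=\alpha+\zeta,$$
$$\kappa_i=(\zeta-e^{b_i})e^{-\bar s_i},\qquad\lambda_i=\kappa_i\sqrt{y_i/q_i},\qquad\mu_i=\kappa_i\sqrt{y_i/w_i}.$$
The top battery will be empty after both slots, and the bottom battery after the second. We will also arrange that
$$b_1>b_2,\qquad\bar s_1\le\bar s_2,\qquad\lambda_1\ge\lambda_2,\qquad\lambda_1-\kappa_1\ge e^{b_1},\qquad\mu_1\ge\mu_2, \tag{16}$$
with $\mu_1=\mu_2$ unless the bottom battery is empty after the first slot.

These conditions suffice. They give $t_1,t_2\ge0$ and $t_1+t_2=\bar t_2$, so (4) and (C1) hold. All multipliers are positive, since $\mu_1\ge\mu_2>0$. Condition (C3) follows by substitution. Since $(\alpha,\beta_i)=\nabla g(t_i,b_i)/c$, the source rates maximize $\alpha t+\beta_ib-g(t,b)/c$ in each slot. They also spend all source energy, which gives (C2). Finally, $P_1>P_2$, so the unique optimal sequence is not $\mathbf P^\circ$.

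*Part (b).* Let $k$ be the first index with $E_{tk}<E_{t,k+1}$. By Lemma 11, we may take $N=k+1$. If $E_{t1}=0$, then the top relay harvests nothing through slot $k$. We then give the other nodes no energy before slot $k$ and delete those slots. So we may assume that either $k=1$, or $k>1$ and $E_{t1}>0$.

Put $\eta=0$ if $k=1$. Otherwise, choose $0<\eta<\min\{E_{t1},E_{t,k+1}-E_{tk}\}$. Apply the construction to slots $k$ and $k+1$, keeping the labels 1 and 2 for their variables. Set
$$q_1=E_{tk}+\eta,\qquad p_2=p,\qquad q_2=E_{t,k+1}-p,\qquad w_1=W,\qquad w_2=\omega W.$$
Here $p>0$ is so small that $q_2>(1+p)^4q_1$, and $\omega=1+p/2$. The bottom relay harvests exactly what it spends.

Put $\Gamma=\omega^{3/2}\sqrt{q_2}/(1+p)^2$, so that $\Gamma>\sqrt{q_1}$. As $W\to\infty$,
$$e^{b_1}=e^{\bar s_1}\sim W,\qquad e^{b_2}\sim\frac{\omega W}{1+p},\qquad e^{\bar s_2}\sim\omega W,\qquad\zeta\sim\Gamma W^{3/2},$$
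$$\kappa_1\sim\mu_1\sim\Gamma\sqrt W,\qquad\mu_2\sim\frac{\Gamma\sqrt W}\omega,\qquad\lambda_1\sim\frac{\Gamma W}{\sqrt{q_1}},\qquad\lambda_2\sim\frac{\Gamma W}{\sqrt{\omega q_2}}.$$
If $q_1=0$, then $k=1$ and $\lambda_1=\infty$, as Lemma 10 allows. All conditions in (16) hold for large $W$. This finishes the case $k=1$.

If $k>1$, we make the first $k-1$ slots identical and label their variables 0. The bottom relay harvests nothing there. The top relay sends only private data, with power
$$p_0=\frac1{k-1}\Bigl(\sum_{i<k}E_{ti}-\eta\Bigr)>0.$$
This is feasible because these arrivals are non-increasing, and it leaves $\eta$ in the battery. The source sends the same private rate $\ln(1+p_0)$ and harvests exactly the required energy. Set
$$\mu_0=\infty,\qquad\lambda_0=\kappa_0=\lambda_1,\qquad\alpha_0=\beta_0=\theta-\lambda_1(1+p_0).$$
Since $\theta$ has order $W^{3/2}$, while $\lambda_1$ and $\beta_1$ are $O(W)$, we have $\alpha_0\ge\beta_1\ge\alpha$ for large $W$. Conditions (C1) and (C3) hold.

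The source rates in these slots maximize $\alpha_0(t+b)-\gamma_0g(t,b)$, where $\gamma_0=\alpha_0/(\sigma_1^2(1+p_0))$. For large $W$, the source energy prices $\gamma_0,\dots,\gamma_0,1/c,1/c$ are non-increasing. The source battery is always empty, so (6) gives (C2). Lemma 10 completes part (b).

*Part (c).* Suppose the bottom relay first harvests in a slot $k<N$. Give the other nodes no energy before $k$. After deleting those slots and applying Lemma 11, we may assume that $N=2$ and $\mathbf E_b=(B_1,B_2)$ with $B_1>0$.

Take $q_1=0$, so that $\lambda_1=\infty$, and let the top relay harvest $p_2+q_2$ in slot 2. Fix $0<b<\ln(1+B_1/2)$. For $0\le\eta\le B_1/2$ with $B_2+\eta>0$, put
$$w_1=B_1-\eta,\qquad w_2=B_2+\eta.$$
For large $p_2\ge B_1$, choose $q_2>0$ so that $y_2=(1+p_2)(e^b-1)$. Then $b_2=b<b_1$ and $\bar s_1\le\bar s_2$. With $\rho=\sqrt{q_2/w_2}=\sqrt{y_2/w_2}-1$, substitution gives
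$$\mu_1=\frac{e^b+e^{2b}\rho}{1+w_1}-1,\qquad\mu_2=\frac{e^b(e^b-1)}{w_2}\cdot\frac\rho{1+\rho}.$$
At $\eta=B_1/2$, letting $p_2\to\infty$ sends $\mu_1$ to infinity while $\mu_2$ stays bounded. Fix $p_2$ so large that $\mu_1>\mu_2$ there.

Now decrease $\eta$ until either $\mu_1=\mu_2$ or $\eta=0$. If $B_2=0$, equality is reached at some $\eta>0$, because $\mu_1=O(\eta^{-1/2})$ while $\mu_2$ has order $\eta^{-1}$. If $\eta=0$ is reached, the bottom battery is empty after slot 1. In either case, (16) and the accompanying battery condition hold. Separation therefore fails, which completes the proof. ∎
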